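# Multiscale Gradient Expected Sarsa(λ) with an Eigenvalue-Free O(1/T) Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference methods evaluate a policy from off-policy data at a cost linear in the number $p$ of features. Their known $O(1/T)$ bounds deteriorate on ill-conditioned problems, and their conditioning-free bounds are $O(1/\sqrt T)$. Yang et al. (2019) stated a conditioning-free $O(1/T)$ bound on the primal-dual gap of GES(λ). We show that this statement fails for the sampled algorithm, and we propose a multiscale variant, MGES(λ). On a single trajectory with mixing time $\tau$, it reaches an expected gap of $O(\tau(p+\sqrt p\log^5T)/T)$ with $O(p\log T)$ memory and work per transition. No eigenvalue or singular value enters the bound or the step-size, and the problem may be singular. Treating small $p$ separately gives $O(\tau p/T)$ at cost $p\,\mathrm{polylog}(T)$. We prove that this rate is minimax optimal.

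## 1 Introduction

Off-policy evaluation estimates the value of one policy from data generated by another. With linear features, gradient temporal difference (TD) methods do this by solving a saddle-point problem built from a TD matrix $A$ and the feature covariance $M$. Both matrices can be nearly singular: $M$ because features are correlated, and $A$ also because the two policies differ.

For this reason the main theorem of Yang et al. (2019, Theorem 4) is appealing. It states that GES(λ) with constant step-sizes has primal-dual gap $O(1/T)$, with no lower bound on either spectrum. However, its proof treats only the expected recursion. We give a four-state example on which the gap of the sampled recursion does not tend to zero.

Later off-policy analyses obtain $O(1/T)$ with constants that depend on the spectrum of $A$ or $M$. Kobeissi and Berthier (2026) removed this dependence for on-policy TD(0) with independent samples. In this paper we remove it for off-policy learning with eligibility traces along a Markov trajectory.

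The main obstacle is that the primal update multiplies a noisy estimate of $A^\top$ by a noisy dual iterate. Without curvature, nothing damps the resulting error. We therefore split the primal variable into $O(\log T)$ parts with geometrically spaced memory lengths. Each part receives the dual iterate averaged over a window as long as its own memory.

### Contributions

- We show that Theorem 4 of Yang et al. (2019) does not hold as stated (Proposition 1).
- We propose MGES(λ) and prove a fast rate that is uniform over the spectra of $A$ and $M$ (Theorems 1 and 2). To our knowledge, it is the first such rate for an off-policy method whose cost is nearly linear in $p$.
- We prove a lower bound that matches it in $T$, $p$ and $\tau$ (Theorem 3).

## 2 Preliminary and Some Notations

**Reinforcement Learning.** Consider a finite Markov decision process with discount $\gamma\in(0,1)$, a target policy $\pi$, and a behavior policy $\mu$ that covers $\pi$. We observe $T$ transitions of the chain $O_t=(S_t,A_t)$ under $\mu$, from an arbitrary start. The pair $(R_{t+1},S_{t+1})$ is drawn from a fixed kernel given $O_t$. For features $\phi(s,a)\in\mathbb R^p$, put

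$$\phi_t=\phi(O_t),\qquad \psi_t=\gamma\sum_a\pi(a|S_{t+1})\phi(S_{t+1},a)-\phi_t,\qquad \rho_t=\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},$$

and $\rho_{i:j}=\prod_{t=i}^j\rho_t$, with empty products equal to 1.

We write $\|x\|_M^2=x^*Mx$, and $\log$ is to base 2 unless stated otherwise. The symbol $\lesssim$ hides universal constants only.

**Saddle-Point Formulation.** For $\lambda\in[0,1]$, with expectations taken in stationarity, let

$$A=\sum_{j\ge0}(\gamma\lambda)^j\,\mathbb E[\phi_0\rho_{1:j}\psi_j^\top],\qquad b=\sum_{j\ge0}(\gamma\lambda)^j\,\mathbb E[\phi_0\rho_{1:j}R_{j+1}],\qquad M=\mathbb E[\phi_0\phi_0^\top].$$

These are the quantities in Appendix H of Yang et al. (2019). Define

$$\Psi(\theta,\omega)=(A\theta+b)^\top\omega-\tfrac12\|\omega\|_M^2 .$$

The mean square projected Bellman error is $\mathrm{MSPBE}(\theta)=\sup_\omega\Psi(\theta,\omega)$.

**Assumption 1 (Scale).** $\|\phi\|\le1$ and $|R_t|\le D$. Some $\theta^*$ with $\|\theta^*\|\le D$ solves $A\theta^*+b=0$.

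**Assumption 2 (Mixing).** For an integer $\tau\ge1$, the laws of $O_\tau$ from any two starting points are within total variation distance $1/2$.

**Assumption 3 (Traces).** $\kappa:=\gamma\lambda\max_s\big(\sum_a\pi(a|s)^2/\mu(a|s)\big)^{1/2}<1$.

The solution $\theta^*$ need not be unique, and the traces need not be bounded. Put

$$L=\frac2{1-\kappa},\qquad \tau_\kappa=\tau+\frac1{1-\kappa}.$$

Successive conditioning gives the first inequality below. The second follows from it by Cauchy–Schwarz, since $\|\psi_t\|\le2$:

$$\mathbb E[(\gamma\lambda)^{2j}\rho_{1:j}^2\mid O_0]\le\kappa^{2j},\qquad AA^\top\preceq L^2M. \tag{1}$$

**Primal-Dual Gap.** Fix a dual radius $D_\omega$ and any primal domain $\Theta\ni\theta^*$, possibly $\mathbb R^p$. The gap is

$$\epsilon_\Psi(\theta,\omega)=\max_{\|\omega'\|\le D_\omega}\Psi(\theta,\omega')-\inf_{\theta'\in\Theta}\Psi(\theta',\omega).$$

Since $\Psi(\theta^*,\omega)\le0=\Psi(\theta',0)$,

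$$\epsilon_\Psi(\theta,\omega)\ge\epsilon_\Psi(\theta,0)=\max_{\|\omega'\|\le D_\omega}\Psi(\theta,\omega'). \tag{2}$$

So the dual output $0$ is always best, and our algorithm uses it.

## 3 Multiscale Gradient Expected Sarsa(λ)

We first show why GES(λ) has to be changed. We then give the new algorithm and its convergence rate.

### 3.1 Bias of GES(λ) with Constant Step-size

With the trace $e_t=\gamma\lambda\rho_te_{t-1}+\phi_t$, GES(λ) starts at zero and iterates

$$\omega_{t+1}=\omega_t+\beta\big(e_t(R_{t+1}+\psi_t^\top\theta_t)-\phi_t\phi_t^\top\omega_t\big),\qquad \theta_{t+1}=\theta_t-\alpha\psi_te_t^\top\omega_t .$$

Let $\bar\theta_T,\bar\omega_T$ be the averages of the first $T$ iterates.

**A Biased Example.** There is one action, and the states are $(f,g)\in\{\pm1\}^2$. From $(f,g)$ the chain moves to $(fg,g')$, where $g'$ is a fresh uniform sign, and pays reward $fg'$. The feature is $f$. Take $\gamma=1/2$, $\lambda=0$ and a uniform initial state. Then $A=-1$, $b=0$, $M=1$, and Assumptions 1–3 hold with $D=1$ and $\tau=2$.

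**Proposition 1.** *In this example, for all $\alpha,\beta\in(0,1)$ and $D_\omega\ge1/2$,*

$$\liminf_{T\to\infty}\mathbb E\,\epsilon_\Psi(\bar\theta_T,\bar\omega_T)\ge\beta^2/8 .$$

*If $\alpha=\beta$ is small enough, the iterates also stay in a fixed bounded set.*

*Proof.* See Appendix A.

Thus the step-size and boundedness hypotheses of Yang et al. (2019, Theorem 4) hold, but its conclusion fails. The cause is the known bias of constant step-sizes under Markov noise (Huo, Chen, and Xie 2023).

### 3.2 Convergent Algorithm

**Rounds.** A round reads $3B$ consecutive transitions, numbered $0,\dots,3B-1$. It ignores the first $B$, runs the trace from $e_{B-1}=0$, and defines

$$(\hat A,\hat b,\hat M)=\frac1B\sum_{t=2B}^{3B-1}\big(e_t\psi_t^\top,\ e_tR_{t+1},\ \phi_t\phi_t^\top\big). \tag{3}$$

**Algorithm 1: MGES(λ).** The inputs are $T,D,\alpha,B,K$. Set $N=2^K$ and $h_k=2^k/N$ for $0\le k\le K$. All vectors start at zero.

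For $i=0,\dots,N-1$, put $\theta_i=\sum_{k=0}^Ky_i^k$ and $u_i^K=\omega_i$. With the estimates (3) from round $i$, update

$$
\begin{aligned}
\omega_{i+1}&=\omega_i+\alpha(\hat A_i\theta_i+\hat b_i-\hat M_i\omega_i),\\
u_{i+1}^k&=(1-2h_k)u_i^k+h_k\omega_i &&(0\le k<K),\\
y_{i+1}^k&=(1-h_k)y_i^k-\alpha(k+1)\hat A_i^\top u_i^k &&(0\le k\le K).
\end{aligned}\tag{4}
$$

Form the average

$$\bar\theta=\sum_{i<N}w_i\theta_i,\qquad w_i=4\min(i,N-i)/N^2 .$$

Output $\hat\theta=\bar\theta$ if $\|\bar\theta\|\le2D\sqrt T$, and $\hat\theta=0$ otherwise.

The matrices in (3) are never formed, because their products with vectors can be accumulated one transition at a time. Memory and work per transition are therefore $O(pK)$. No iterate is projected.

### 3.3 Convergence Analysis

**Theorem 1 (Convergence of Algorithm 1).** *There are universal constants $c,C>0$ such that the following holds under Assumptions 1–3. Let $T\ge2$ and $B=\lceil4\tau_\kappa\log T\rceil$, and suppose $T\ge6B$. Run Algorithm 1 with*

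$$K=\Big\lfloor\log\frac T{3B}\Big\rfloor,\qquad \alpha=\frac c{L^2\sqrt p\,\log^4T}.$$

*Then, for every $D_\omega>0$,*

$$\mathbb E\,\epsilon_\Psi(\hat\theta,0)\le CL^2\tau_\kappa\,\frac{pD^2+\sqrt p\,(D^2+D_\omega^2)\log^5T}{T}.$$

*Proof.* See Appendices B and C.

The same run controls two errors that do not involve a dual radius.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal R_T=L^2\tau_\kappa D^2(p+\sqrt p\log^5T)/T$.*

**(I)** *Let $m_+$ be the smallest nonzero eigenvalue of $M$. If $T\ge L^2\tau_\kappa\sqrt p\,(\log^5T)/m_+$, then $\mathbb E\,\mathrm{MSPBE}(\hat\theta)\lesssim\mathcal R_T$.*

**(II)** *If $\pi=\mu$, then $\mathbb E\|\hat\theta-\theta^*\|_M^2\lesssim\big(\frac{1-\gamma\lambda}{1-\gamma}\big)^2\mathcal R_T$, with no further condition on $T$.*

*Proof.* See Appendix C.

The logarithms in Theorem 1 matter only when $p<\log^{10}T$. In that range a $p\times p$ matrix fits in $p\,\mathrm{polylog}(T)$ memory, which lets us remove them.

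**Theorem 2 (Rate without Logarithms).** *Keep the hypotheses of Theorem 1. If $p\ge\log^{10}T$, use Algorithm 1. Otherwise, form (3) from one round with $B=\lfloor T/3\rfloor$, let $\hat\Psi$ be the corresponding empirical objective, and take*

$$\hat\theta\in\arg\min_{\|\theta\|\le D}\max_{\|\omega\|\le D_\omega}\hat\Psi(\theta,\omega).$$

*In both cases*

$$\mathbb E\,\epsilon_\Psi(\hat\theta,0)\lesssim\frac{L^2\tau_\kappa\,p\,(D^2+D_\omega^2)}T .$$

*Memory and work per transition are $O(p\log^{10}T)$. The second case also solves one final convex program in fewer than $\log^{10}T$ variables.*

*Proof.* See Appendix D.

**Theorem 3 (Lower Bound).** *Let $p,\tau\ge1$, $T\ge\tau p^2$ and $D_\omega\ge D$. For every estimator $(\hat\theta,\hat\omega)$ based on $T$ transitions, some problem satisfying Assumptions 1–3, with $\gamma=1/2$ and $\lambda=0$, has*

$$\mathbb E\,\epsilon_\Psi(\hat\theta,\hat\omega)\ge\frac{\tau pD^2}{96\,T}.$$

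*Proof.* See Appendix E.

**Remark 1.** **(I)** For $D_\omega=D$ and $T\ge\tau p^2$, Theorems 2 and 3 identify the minimax rate $\tau pD^2/T$ over problems with $\kappa$ bounded away from 1. We do not claim that the dependence on $1-\kappa$ is optimal. **(II)** The algorithm needs $T$ and upper bounds on $\tau$, $\kappa$ and $D$. It needs nothing about the spectra of $A$ and $M$.

**Remark 2.** The proofs of Theorems 1 and 2 use the trace coefficients only through (1). They therefore cover Retrace and tree-backup traces (Touati et al. 2018), with $A$ and $b$ defined accordingly. For those traces one can take $\kappa=\gamma\lambda$ under every behavior policy.

### 3.4 Related Works and Comparison

Liu et al. (2015) and Wang et al. (2017) bound the gap of projected GTD methods by $O(1/\sqrt T)$. Their bounds can be preferable to ours when $T$ is small compared with $p^2$. The fast rates of Touati et al. (2018), Li et al. (2023), and Haque, Khodadadian, and Maguluri (2024) require nonsingular matrices and depend on their spectra. So does the later analysis of GES(λ) by Yang et al. (2021). Na and Lee (2026) handle singular problems by regularization.

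The closest off-policy result is that of Raj et al. (2022). They obtain $O(1/T)$ rates, also under Markov noise, that do not depend on the strong convexity of the objective. To our understanding, their argument still uses strong concavity in $\omega$, that is, $\lambda_{\min}(M)$. Since $\operatorname{tr}M\le1$, the factor $1/\lambda_{\min}(M)$ is at least our factor $p$, and it can be arbitrarily larger.

The closest eigenvalue-free result is that of Kobeissi and Berthier (2026), who extend the least-squares rate of Bach and Moulines (2013) to on-policy TD(0). Their algorithm is simpler and their constants are sharper, but they assume independent samples. For Markov data, Lee and Orabona (2026) obtain the better of a slow eigenvalue-free rate and a fast eigenvalue-dependent rate, with high probability. Corollary 1(II) is both fast and eigenvalue-free in that setting, in expectation.

| Reference | Off-policy | Markov data | Rate in $T$ | Spectral dependence |
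|---|---|---|---|---|
| Liu et al. 2015 | yes | no | $1/\sqrt T$ | none |
| Wang et al. 2017 | yes | yes | $1/\sqrt T$ | none |
| Haque et al. 2024 | yes | yes | $1/T$ | $A$ and $M$ |
| Raj et al. 2022 | yes | yes | $1/T$ | $M$ (see text) |
| Lee and Orabona 2026 | no | yes | $1/\sqrt T$ or $1/T$ | none or $M$ |
| Kobeissi and Berthier 2026 | no | no | $1/T$ | none |
| **This paper** | **yes** | **yes** | $1/T$ | **none** |

*Table 1: Rates up to logarithms, each in the error measure of the cited work.*

Several of our tools have earlier sources. Yarotsky (2025) uses geometrically spaced memories and contour integrals to accelerate SGD on quadratics. Factoring a running sum into filters placed before and after the noise is familiar from private counting (Dwork et al. 2010; Dvijotham et al. 2024). Lemma 1 is a sector and small-gain argument in the tradition of Zames (1966). Bounding covariances in the semidefinite order follows Bach and Moulines (2013). Blocking and data dropping follow Yu (1994) and Nagaraj et al. (2020); the latter also prove mixing-time lower bounds for regression. The plug-in estimator in Theorem 2 is of a standard type (Antos, Szepesvári, and Munos 2008).

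## 4 Conclusion

GES(λ) does not have the eigenvalue-free $O(1/T)$ gap stated for it. That rate can nevertheless be reached from one off-policy trajectory at a cost nearly linear in the number of features, and $\tau p/T$ is the optimal order. Our results are theoretical, and we have not optimized constants or powers of logarithms. We leave open whether strictly $O(p)$ memory suffices, and what the best rate is when the traces have infinite variance.

## Appendix A: Proof of Proposition 1

Write $S_t=(f_t,g_t)$ and $a_t=1-g_t/2$. The $g_t$ are independent uniform signs, and the updates are

$$\theta_{t+1}=\theta_t+\alpha a_t\omega_t,\qquad \omega_{t+1}=\omega_t+\beta(g_{t+1}-a_t\theta_t-\omega_t).$$

For $t\ge1$, both $\theta_t$ and $\omega_t-\beta g_t$ are functions of $g_0,\dots,g_{t-1}$. Hence $\mathbb E[g_t\theta_t]=0$ and $\mathbb E[g_t\omega_t]=\beta$, so

$$\mathbb E\theta_{t+1}=\mathbb E\theta_t+\alpha(\mathbb E\omega_t-\beta/2),\qquad \mathbb E\omega_{t+1}=\mathbb E\omega_t-\beta(\mathbb E\theta_t+\mathbb E\omega_t).$$

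The characteristic polynomial is $x^2-(2-\beta)x+1-\beta+\alpha\beta$. It is positive at $\pm1$ and its constant term lies in $(0,1)$, so both roots are inside the unit disc. The means therefore converge to the fixed point $(-\beta/2,\beta/2)$. Taking $\omega'=\beta/2$ in (2) gives

$$\mathbb E\,\epsilon_\Psi(\bar\theta_T,\bar\omega_T)\ge-\tfrac\beta2\,\mathbb E\bar\theta_T-\tfrac{\beta^2}8\longrightarrow\tfrac{\beta^2}8 .$$

Now let $\alpha=\beta$. The linear part of one update changes the positive definite form $\theta^2+\theta\omega+\omega^2$ by

$$-\alpha\big(a_t\theta^2+\theta\omega+(2-a_t)\omega^2\big)+O(\alpha^2)(\theta^2+\omega^2).$$

The form in the first parentheses is positive definite for $a_t\in\{1/2,3/2\}$. For small $\alpha$, both linear maps are thus strict contractions in a common norm. The additive input is bounded, so the iterates are bounded. ∎

## Appendix B: Convergence with Independent Rounds

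Put $h=1/N$, $\eta=h/\alpha$ and

$$\mathcal E(\theta)=\eta\|\theta-\theta^*\|^2+\|A\theta+b\|^2_{(M+\eta I)^{-1}}.$$

**Proposition 2.** *Suppose $0\preceq M\preceq I$, $AA^\top\preceq L^2M$ with $L\ge1$, $A\theta^*+b=0$ and $\|\theta^*\|\le D$. Let $(\hat A_i,\hat b_i,\hat M_i)$ be i.i.d. with mean $(A,b,M)$, and assume that for all $u\in\mathbb R^p$,*

$$\max\Big\{\mathbb E\|(\hat A-A)^\top u\|^2,\ \mathbb E\|(\hat M-M)^\top u\|^2,\ D^{-2}\,\mathbb E\big(u^\top(\hat b-b)\big)^2\Big\}\le\sigma^2\|u\|_M^2. \tag{5}$$

*There is a universal $c_0\in(0,1)$ such that, if $K\ge1$ and*

$$\alpha\,(L^2K^2+\sigma^2K^5\sqrt p)\le c_0, \tag{6}$$

*then the recursion (4) satisfies $\mathbb E\,\mathcal E(\bar\theta)\lesssim D^2(p\sigma^2+1/\alpha)/N$.*

The proof uses generating functions. In this appendix $s$ is a complex variable in $\Omega=\{s:|1+s|\ge1+h\}$. Define

$$\ell=1+\log\frac{|s|}h,\qquad F=\alpha\sum_{k=0}^K\frac1{s+h_k},\qquad J=\alpha(sI+\alpha M)^{-1},\qquad |J|=(J^*J)^{1/2}.$$

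On $\Omega$ we have $|s|\ge h$ and $\operatorname{Re}s\ge-|s|^2/2$. For $a\in[0,1]$ we have both $|s+a|\ge|1+s|-(1-a)\ge a$ and $|s+a|\ge|s|-a$. Consequently,

$$|s+a|\ge\frac{|s|+a}3,\qquad M\preceq|J|^{-1},\qquad \frac h{|s|}(M+\eta I)^{-1}\preceq|J|\preceq\frac{3\alpha}{|s|}I. \tag{7}$$

**Lemma 1.** *Under the hypotheses of Proposition 2, every $s\in\Omega$ satisfies $\alpha/|s|\lesssim|F|\le9\alpha\ell/|s|$. Moreover, $H=F^{-1}I+A^\top JA$ satisfies*

$$|v^*Hv|\gtrsim\ell^{-1}\big(|F|^{-1}\|v\|^2+\|Av\|_{|J|}^2\big)\qquad\text{for all }v\in\mathbb C^p.$$

*Proof.* At most $\ell$ indices have $h_k\le|s|$, and the sum of $1/h_k$ over the others is at most $2/|s|$. With (7), this gives the upper bound on $|F|$. Let $s_0=1/(288(K+1))$.

*Case $|s|\le s_0$.* Some $k$ has $|s|/2<h_k\le|s|$. Therefore

$$\frac{\operatorname{Re}F}\alpha=\sum_k\frac{h_k+\operatorname{Re}s}{|s+h_k|^2}\ge\frac1{8|s|}-\frac92(K+1)\ge\frac1{16|s|}.$$

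This proves the lower bound on $|F|$. It also gives $|\arg F|\le\pi/2-\delta$ with $\delta=1/(144\ell)$. Since $\ell\le K+1$ here, $|s|\le\delta/2$.

By conjugation, assume $\operatorname{Im}s\ge0$. Then $\arg F^{-1}\in[0,\pi/2-\delta]$. Also

$$\arg s\le\pi/2+\arcsin(|s|/2)\le\pi/2+\delta/2,$$

so every eigenvalue of $J$ has argument in $[-\pi/2-\delta/2,0]$.

Expand $Av$ in an eigenbasis of $M$. Then $v^*Hv$ is a sum of complex numbers lying in a sector of opening $\pi-\delta/2$. Their moduli add up to $|F|^{-1}\|v\|^2+\|Av\|^2_{|J|}$. Projecting onto the bisector shows that $|v^*Hv|$ is at least $\sin(\delta/4)$ times this quantity.

*Case $|s|>s_0$.* Each $(1+s)/(s+h_k)$ has the form $1/(1-w)$ with $|w|<1$, so its real part is at least $1/2$. Hence

$$|F|\ge\frac{\alpha(K+1)}{2(1+|s|)}\gtrsim\frac\alpha{|s|}.$$

By (7), $A^\top|J|A\preceq L^2I$ and $|F|\le864\,\alpha(K+1)^2$. For small $c_0$ we get $\|Av\|_{|J|}^2\le\frac12|F|^{-1}\|v\|^2$. The triangle inequality finishes the proof. ∎

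### Proof of Proposition 2

**Step 1: generating functions.** Let $x_i=\theta_i-\theta^*$ and

$$\zeta_i=(\hat A_i-A)\theta_i+(\hat b_i-b)-(\hat M_i-M)\omega_i,\qquad \zeta_i^k=(\hat A_i-A)^\top u_i^k .$$

By (5) and independence, these are square-integrable martingale differences. For the analysis, continue (4) for $i\ge N$ with the exact $A,b,M$. The noise then vanishes for $i\ge N$, and $\bar\theta$ is unchanged.

Let $X,W,U_k,Z,Z_k$ be the generating functions of $x_i,\omega_i,u_i^k,\zeta_i,\zeta_i^k$. For example, $X(z)=\sum_ix_iz^i$. Put $s=1/z-1$. For small $z\neq0$, (4) gives $U_k=a_kW$, where $a_k=h_k/(s+2h_k)$ for $k<K$ and $a_K=1$. For $k<K$,

$$\frac{a_k}{s+h_k}=\frac1{s+h_k}-\frac1{s+h_{k+1}}.$$

Summation by parts gives $\alpha\sum_{k=0}^K(k+1)a_k/(s+h_k)=F$. Therefore

$$W=J(AX+Z),\qquad X=-FA^\top W-G, \tag{8}$$

where

$$G=\frac{\theta^*}{1-z}+\alpha\sum_{k=0}^K\frac{(k+1)Z_k}{s+h_k}.$$

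Eliminating $W$ gives $HX=-F^{-1}G-A^\top JZ$.

Since $Z$ and $Z_k$ are polynomials, $X$, $W$ and $U_k$ are rational. By Lemma 1 they have no pole in $|z|\le r:=1/(1+h)$. Their series thus converge on the circle $|z|=r$, where we work from now on.

Write $\langle\cdot\rangle$ for the average over this circle. There $s=(1+h)e^{\mathrm i\vartheta}-1$, and $|s|\asymp h+|\vartheta|$ for $|\vartheta|\le\pi$. It follows that

$$\ell\lesssim K,\qquad \langle|s|^{-1}\rangle\lesssim K,\qquad \big\langle\ell^2(h/|s|)^{3/2}\big\rangle\lesssim h,\qquad \langle|a_k|^2\rangle\lesssim h_k. \tag{9}$$

**Step 2: response to the inputs.** Apply Lemma 1 with $v=X$ and use Cauchy–Schwarz. Since $\|W\|_{|J|^{-1}}=\|AX+Z\|_{|J|}$, the solution of (8) satisfies, for arbitrary vectors $G$ and $Z$,

$$|F|^{-1}\|X\|^2+\|AX\|_{|J|}^2+\|W\|_{|J|^{-1}}^2\lesssim\ell^2\big(|F|^{-1}\|G\|^2+\|Z\|_{|J|}^2\big).$$

Lemma 1 and $\ell\le2|s|/h$ give $\eta\lesssim|F|^{-1}\lesssim|s|/\alpha$. With (7), we obtain

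$$\eta\|X\|^2+\|AX\|_{|J|}^2+\|W\|_M^2\lesssim\ell^2\Big(\frac{|s|}\alpha\|G\|^2+\|Z\|_{|J|}^2\Big), \tag{10}$$

$$\|X\|^2+\|W\|^2\lesssim\ell^2\|G\|^2+\frac{\alpha\ell^3}{|s|}\|Z\|_{|J|}^2. \tag{11}$$

**Step 3: size of the inputs.** Let $q(z)$ be $h$ times the expectation of the left side of (10). Let $Y$ be the stacked vector $(X,W)$, and set

$$\Lambda=\max_{|z|=r}q(z),\qquad Q=h\,\big\|\langle\mathbb E\,YY^*\rangle\big\|_{\rm op},\qquad V=\sigma^2(D^2+Q).$$

These are finite, because $Y$ is linear in $\theta^*$ and finitely many square-integrable noises, with coefficients bounded on the circle. By Parseval's identity, $\sum_ir^{2i}\mathbb E\,x_ix_i^\top$ and $\sum_ir^{2i}\mathbb E\,\omega_i\omega_i^\top$ are both at most $(Q/h)I$.

Fix $u\in\mathbb R^p$. For $i<N$, the vector $(\hat A_i-A)^\top u$ is independent of $x_i$, and its law does not depend on $i$. By (5),

$$\sum_{i<N}r^{2i}\,\mathbb E\big(u^\top(\hat A_i-A)x_i\big)^2\le\frac Qh\,\sigma^2\|u\|_M^2 .$$

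The term $(\hat M_i-M)\omega_i$ obeys the same bound. The terms $(\hat A_i-A)\theta^*$ and $\hat b_i-b$ obey it with $D^2$ in place of $Q$. Martingale orthogonality and (7) now give, for a universal $C'$,

$$\mathbb E\,ZZ^*=\sum_ir^{2i}\,\mathbb E\,\zeta_i\zeta_i^\top\preceq\frac{C'V}hM,\qquad \mathbb E\|Z\|_{|J|}^2\lesssim\frac{pV}h. \tag{12}$$

Similarly, by (5), Parseval's identity and (9),

$$\mathbb E\|Z_k\|^2\le\sigma^2\big\langle|a_k|^2\,\mathbb E\|W\|_M^2\big\rangle\lesssim\sigma^2\Lambda\,h_k/h .$$

The factor $h_k$ is the gain from averaging the dual iterate before multiplying it by $\hat A_i^\top$.

Splitting the sum at $h_k=|s|$ shows that $\sum_k\sqrt{h_k}/(|s|+h_k)\lesssim|s|^{-1/2}$. Also $|1-z|\ge|s|/2$. Minkowski's inequality therefore yields

$$\mathbb E\|G\|^2\lesssim\frac{D^2}{|s|^2}+\frac{\alpha^2K^2\sigma^2\Lambda}{h|s|}. \tag{13}$$

**Step 4: closing the estimates.** Substituting (12) and (13) into (10),

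$$q(z)\lesssim\ell^2\Big(\frac h{|s|}\frac{D^2}\alpha+\alpha K^2\sigma^2\Lambda+pV\Big). \tag{14}$$

Since $\ell^2h/|s|\lesssim1$, this gives $\Lambda\lesssim D^2/\alpha+\alpha K^4\sigma^2\Lambda+K^2pV$. For small $c_0$, (6) lets us absorb the middle term:

$$\Lambda\lesssim D^2/\alpha+K^2pV. \tag{15}$$

By linearity, $Y=T_1G+T_2Z$ for deterministic matrices $T_1(z)$ and $T_2(z)$. Inequalities (11) and (7) give

$$\|T_1\|_{\rm op}^2\lesssim\ell^2,\qquad \|T_2M^{1/2}\|_{\rm op}^2\lesssim\alpha\ell^3/|s|.$$

Using the matrix inequality in (12),

$$\|\mathbb E\,YY^*\|_{\rm op}\lesssim\ell^2\,\mathbb E\|G\|^2+\frac{\alpha\ell^3V}{h|s|}.$$

Average over the circle, and apply (9), (13) and then (15):

$$
\begin{aligned}
Q&\lesssim D^2+\alpha^2K^5\sigma^2\Lambda+\alpha K^4V\\
&\lesssim(1+\alpha K^5\sigma^2)D^2+(\alpha^2K^7\sigma^4p+\alpha K^4\sigma^2)(D^2+Q).
\end{aligned}
$$

By (6), the coefficient of $D^2+Q$ is at most $c_0^2+c_0$. For small $c_0$ we conclude that $Q\lesssim D^2$, and so $V\lesssim\sigma^2D^2$. Inserting this and (15) into (14),

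$$q(z)\lesssim\ell^2D^2(1/\alpha+p\sigma^2). \tag{16}$$

**Step 5: averaging.** Let $w(\xi)=\sum_iw_i\xi^i$. Then $\bar\theta-\theta^*=\langle w(1/z)X(z)\rangle$, and

$$w(1/z)=(1+s)\left(\frac{2\big((1+s)^{N/2}-1\big)}{Ns}\right)^2,\qquad\text{so}\qquad|w(1/z)|\lesssim\frac{h^2}{|s|^2}.$$

By (7),

$$\mathbb E\big[\eta\|X\|^2+\|AX\|^2_{(M+\eta I)^{-1}}\big]\le|s|\,q(z)/h^2.$$

Minkowski's integral inequality, (16) and (9) now give

$$\big(\mathbb E\,\mathcal E(\bar\theta)\big)^{1/2}\lesssim\big\langle\ell\,(h/|s|)^{3/2}\big\rangle\,\frac{D\sqrt{1/\alpha+p\sigma^2}}{\sqrt h}\lesssim D\sqrt{h\,(1/\alpha+p\sigma^2)}.\qquad∎$$

## Appendix C: Proof of Theorem 1 and Corollary 1

**Lemma 2.** *Suppose Assumptions 1–3 hold, $T\ge2$, $B\ge4\tau_\kappa\log T$ and $3BN\le T$. The estimates (3) from $N$ rounds can be coupled with i.i.d. triples so that the two sequences agree with probability at least $1-T^{-2}$. The i.i.d. triples have mean exactly $(A,b,M)$ and satisfy (5) with $\sigma^2\lesssim L^2\tau_\kappa/B$.*

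*Proof.* **Independence.** A round uses only the segment of the trajectory between its times $B$ and $3B$. Given the past up to its time $0$, the law of $O_B$ is within $2^{-\lfloor B/\tau\rfloor}\le2T^{-4}$ of stationarity. So the $N$ segments can be coupled with independent stationary segments, with failure probability at most $2NT^{-4}$.

**Variance.** In a stationary segment,

$$\hat A^\top u=\frac1B\sum_{t=2B}^{3B-1}\sum_{j=0}^{t-B}v_{t,j},\qquad v_{t,j}=(u^\top\phi_{t-j})(\gamma\lambda)^j\rho_{t-j+1:t}\,\psi_t .$$

By (1), $\mathbb E\|v_{t,j}\|^2\le4\kappa^{2j}\|u\|_M^2$.

We use Ibragimov's (1962) inequality. If two σ-fields satisfy $|\mathbb P(E'\mid E)-\mathbb P(E')|\le\varphi$ for all nonnull $E$ in the first and all $E'$ in the second, then $|\mathrm{Cov}(f,g)|\le2\sqrt\varphi\,\|f\|_2\|g\|_2$ for square-integrable $f,g$ measurable with respect to them.

The vector $v_{t,j}$ depends only on times $t-j,\dots,t+1$. When $t'-t=j+1+n$ with $n\ge0$, the inequality applies to each coordinate of $v_{t,j}$ and $v_{t',j}$, with $\varphi=2^{-\lfloor n/\tau\rfloor}$. For closer pairs we use Cauchy–Schwarz. For fixed $j$, the sum over $t$ therefore has total variance $\lesssim B(j+\tau)\kappa^{2j}\|u\|_M^2$. By the inequalities of Minkowski and Jensen,

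$$\big(\mathbb E\|(\hat A-\mathbb E\hat A)^\top u\|^2\big)^{1/2}\lesssim\frac{\|u\|_M}{\sqrt B}\sum_{j\ge0}\kappa^j\sqrt{j+\tau}\le L\sqrt{\frac{\tau_\kappa}B}\,\|u\|_M .$$

The same argument treats $\hat b/D$, with $R_{t+1}/D$ in place of $\psi_t$. It treats $\hat M$ with $j=0$ only and $\phi_t$ in place of $\psi_t$.

**Mean.** We have $\mathbb E\hat M=M$. The means of $\hat A$ and $\hat b$ omit only lags $j>B$, so

$$\|(A-\mathbb E\hat A)^\top u\|\le L\kappa^B\|u\|_M,\qquad |u^\top(b-\mathbb E\hat b)|\le DL\kappa^B\|u\|_M,\qquad \kappa^B\le T^{-4}.$$

Independently for each stationary segment, with probability $T^{-3}$, add $T^3(A-\mathbb E\hat A,\ b-\mathbb E\hat b,\ 0)$ to its triple. The means become exact, and $\sigma^2$ increases by at most $L^2T^{-5}\le L^2/B$. The total failure probability is at most $N(2T^{-4}+T^{-3})\le T^{-2}$. ∎

### Proof of Theorem 1

First run the algorithm on the i.i.d. triples of Lemma 2. We have $1\le K\le\log T$ and $\sigma^2\lesssim L^2/\log T$, so (6) holds when $c$ is small. Since $N>T/(6B)$,

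$$\eta=\frac1{\alpha N}\lesssim\frac{L^2\tau_\kappa\sqrt p\,\log^5T}T,\qquad \frac{p\sigma^2}N\lesssim\frac{L^2\tau_\kappa p}T. \tag{17}$$

Proposition 2 gives $\mathbb E\,\mathcal E(\bar\theta)\lesssim\mathcal R_T$. It also gives

$$\mathbb E\|\bar\theta-\theta^*\|^2\lesssim D^2(1+\alpha p\sigma^2)\lesssim\sqrt p\,D^2.$$

By Markov's inequality, the output is reset to zero with probability $\lesssim\sqrt p/T$. By (1), $\mathcal E(\theta)\le(\eta+L^2)\|\theta-\theta^*\|^2$. The reset therefore adds $\lesssim\eta D^2+L^2D^2\sqrt p/T$ to the expected error.

Now consider the actual trajectory. Its output always satisfies $\mathcal E(\hat\theta)\le9(\eta+L^2)D^2T$, and the coupling fails with probability at most $T^{-2}$. Altogether,

$$\mathbb E\,\mathcal E(\hat\theta)\lesssim\mathcal R_T. \tag{18}$$

Finally, for $\|\omega\|\le D_\omega$,

$$\Psi(\theta,\omega)=(A\theta+b)^\top\omega-\tfrac12\|\omega\|_{M+\eta I}^2+\tfrac\eta2\|\omega\|^2\le\tfrac12\mathcal E(\theta)+\tfrac\eta2D_\omega^2 .$$

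The theorem follows from (2), (17) and (18). ∎

### Proof of Corollary 1

Let $x=\hat\theta-\theta^*$.

**(I)** By (1), $Ax$ lies in the range of $M$. Hence $\mathrm{MSPBE}(\hat\theta)\le\frac12(1+\eta/m_+)\,\mathcal E(\hat\theta)$. The condition on $T$ and (17) give $\eta\lesssim m_+$, and (18) applies.

**(II)** Let $g=(1-\gamma)/(1-\gamma\lambda)\le1$. On-policy, the λ-Bellman operator is a $(1-g)$-contraction in the stationary $L^2$ norm (Tsitsiklis and Van Roy 1997). Thus

$$g\|x\|_M^2\le-x^\top Ax\le\frac g2\|x\|^2_{M+\eta I}+\frac1{2g}\|Ax\|^2_{(M+\eta I)^{-1}} .$$

So $\|x\|_M^2\le\mathcal E(\hat\theta)/g^2$, and (18) applies again. ∎

## Appendix D: Proof of Theorem 2

If $p\ge\log^{10}T$, then $\sqrt p\log^5T\le p$, and Theorem 1 gives the claim.

Otherwise, apply Lemma 2 with $N=1$. By (1), the gap of any $\theta$ with $\|\theta\|\le D$ is at most $2L^2D^2$. Failure of the coupling therefore contributes at most $2L^2D^2/T^2$, and we may assume (5) with $\sigma^2\lesssim L^2\tau_\kappa/T$.

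By (5), the columns of $\hat A-A$, $\hat b-b$ and $\hat M-M$ lie in the range of $M$ almost surely. Let $S$ be the pseudoinverse of $M^{1/2}$, and put

$$\Delta=D\|S(\hat A-A)\|_F+\|S(\hat b-b)\|+D_\omega\|S(\hat M-M)\|_F .$$

Applying (5) to the columns of $S$ gives $\mathbb E\Delta^2\lesssim p\sigma^2(D^2+D_\omega^2)$. On the two balls, $|\hat\Psi-\Psi|\le\Delta\|\omega\|_M$. By the choice of $\hat\theta$, with maxima over the dual ball,

$$\max_\omega\hat\Psi(\hat\theta,\omega)\le\max_\omega\hat\Psi(\theta^*,\omega)\le\Delta^2/2 .$$

Hence, for every $\|\omega\|\le D_\omega$,

$$\Psi(\hat\theta,\omega)=2\Psi(\hat\theta,\omega/2)-\tfrac14\|\omega\|_M^2\le\Delta^2+\Delta\|\omega\|_M-\tfrac14\|\omega\|_M^2\le2\Delta^2 .$$

Taking the maximum over $\omega$ and then expectations proves the bound. Forming (3) costs $O(p^2)=O(p\log^{10}T)$ memory and work per transition. ∎

## Appendix E: Proof of Theorem 3

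We use Assouad's method. Let $\Delta^2=\tau p/(12T)$, so that $\Delta\sqrt p\le1/2$.

For $v\in\{\pm1\}^p$, take one action and states $(j,g)\in\{1,\dots,p\}\times\{\pm1\}$. Let $\xi_v$ give $(j,g)$ mass $(1+\Delta gv_j)/(2p)$. The chain starts from $\xi_v$. At each step it redraws its state from $\xi_v$ with probability $1/\tau$, and otherwise stays. Assumption 2 holds because $(1-1/\tau)^\tau\le1/2$.

In state $(j,g)$ the feature is the $j$th unit vector and the reward is $Dg$. With $P=(1-1/\tau)I+\mathbf 1\mathbf 1^\top/(\tau p)$,

$$M=I/p,\qquad A=(P/2-I)/p,\qquad b=D\Delta v/p .$$

Thus $\|\theta^*\|\le2D\Delta\sqrt p\le D$, and $A$ does not depend on $v$.

Let $\hat m=-pA\hat\theta$, and call coordinate $j$ *wrong* if $\hat m_jv_j\le0$. Put $\omega'_j=D\Delta v_j$ on wrong coordinates and $\omega'_j=0$ elsewhere. Then $\|\omega'\|\le D_\omega$, and (2) gives

$$\epsilon_\Psi(\hat\theta,\hat\omega)\ge\frac{D^2\Delta^2}{2p}\cdot\#\{j:\ j\text{ is wrong}\}.$$

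Suppose $v$ and $v'$ differ in one coordinate. The Kullback–Leibler divergence between $\xi_v$ and $\xi_{v'}$ is

$$\frac\Delta p\ln\frac{1+\Delta}{1-\Delta}\le\frac{3\Delta^2}p.$$

The trajectory is a function of the redraw times, whose law does not depend on $v$, and of the draws. The expected number of draws is $1+T/\tau\le2T/\tau$. So the two trajectory laws have divergence at most $6T\Delta^2/(\tau p)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniform $v$, each coordinate is therefore wrong with probability at least $1/4$. Hence some $v$ has

$$\mathbb E\,\epsilon_\Psi(\hat\theta,\hat\omega)\ge\frac{D^2\Delta^2}8=\frac{\tau pD^2}{96\,T}.\qquad∎$$
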